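# The Positional Encodings That Fixed-Size NoPE Transformers Can Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-only Transformers with no positional encoding (NoPE) can infer positions from the causal mask. Kazemnejad et al. (2023) proved that they can recover the position $t$, using a feed-forward layer whose width depends on the context length $T$, and can then implement a linear relative bias. We determine what is possible when the size of the network does not grow with $T$. One architecture computes $t$, $\cos\theta t$ and $\sin\theta t$ for every frequency, length and accuracy $\varepsilon$, with weights polynomial in $T/\varepsilon$. A relative bias is representable at length-independent size if and only if it is a uniform limit of linear recurrent sequences. Every nonconstant representable bias needs weights of order $T^{\Theta(1)}$ or $e^{\Theta(T)}$, and we determine which. Finally, every Transformer with sinusoidal, Rotary, ALiBi or T5 encoding is simulated by a NoPE architecture whose size depends on neither $T$ nor $\varepsilon$.

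## 1 Introduction

Implicit positional encoding, the ability of a causal Transformer to work out where each token stands, is the usual explanation for the success of NoPE. Its theoretical basis is a pair of theorems of Kazemnejad et al. (2023). In the first, uniform attention computes $1/t$, and a sufficiently wide feed-forward layer converts this to $t$. In the second, a later head uses $t$ to add a function of the distance to its scores.

Both statements leave much open. The width comes from a universal approximation theorem and depends on the context length. The only bias actually constructed is $f(n)=-n$, although richer ones are suggested. Later work describes further ways to obtain a monotone position signal (Section 7), but sinusoidal and Rotary encodings oscillate $\Omega(T)$ times. Can a network of fixed size produce them? Exactly which relative biases can it produce?

We answer both questions in the layer model of that paper, with layer normalization included:

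- A single architecture computes sinusoidal positions at every length and accuracy. Polynomially large weights are sufficient and necessary.
- The relative biases representable at length-independent size are exactly the uniform limits of linear recurrent sequences.
- Nonconstant representable biases fall into two classes. ALiBi needs polynomial weights, whereas T5's bias needs exponential weights.
- Whole models with any of the four standard encodings can be simulated at fixed size with polynomial weights.

## 2 Background: Positional Encoding in Transformers

Throughout, $t$ is the query position and $i\le t$ is the key position.

*Sinusoidal APE* (Vaswani et al., 2017) adds $\cos\theta t$ and $\sin\theta t$ to the token embedding, for finitely many frequencies $\theta$.

*T5's relative bias* (Raffel et al., 2020) adds $f(t-i)$ to the attention score, where $f$ is constant beyond some distance.

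*Rotary* (Su et al., 2021) turns pairs of query coordinates through angles $\theta t$, and the matching key coordinates through $\theta i$.

*ALiBi* (Press et al., 2022) adds $-c(t-i)$ to the score, with $c>0$. *KERPLE* (Chi et al., 2022) uses a logarithm or a power of the distance instead.

## 3 Model and Definitions

**Architecture.** Inputs are strings over a finite vocabulary with at least two tokens. The token `<bos>` occurs at position 1 and nowhere else. The initial state $h_t\in\mathbb R^d$ is the embedding of the token at $t$. As in Appendix B.1 of Kazemnejad et al. (2023), a layer computes

$$
z_t=h_t+\sum_{\text{heads}}W_O\sum_{i\le t}\operatorname{softmax}_i\big(\langle q_t,k_i\rangle\big)W_Vh_i,
\qquad
h'_t=z_t+W_2\,\sigma\big(W_1\operatorname{LN}(z_t)\big).
$$

Here $q_t=W_Qh_t$, $k_i=W_Kh_i$, and $\operatorname{LN}(z)=(z-\bar z\mathbf 1)/\sqrt{\operatorname{var}z+\kappa}$ for a fixed $\kappa>0$. The activation $\sigma$ is ReLU or GeLU. An *architecture* fixes the number of layers, the number of heads and all dimensions. Bounds on weights refer to absolute values and include the embedding.

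**Representability.** Let $f:\{0,1,\dots\}\to\mathbb R$. A network *implements $f$ to accuracy $\varepsilon$ up to length $T$* if one of its heads satisfies, on every input,

$$
|\langle q_t,k_i\rangle-f(t-i)|\le\varepsilon\qquad(1\le i\le t\le T).\tag{1}
$$

Further rows of $W_Q$ and $W_K$ can then add any bilinear content score.

We call $f$ *representable* if, for each $\varepsilon>0$, one architecture can satisfy (1) for every $T$. We call it *strongly representable* if one architecture serves for all $\varepsilon$ as well. The weights may depend on $T$ and $\varepsilon$.

**Sequences.** Let $S$ be the shift, $(Sf)(n)=f(n+1)$. A sequence is *linear recurrent* if $Q(S)f=0$ for a nonzero polynomial $Q$. Its *order* is the least degree of such a $Q$. It is *unimodular* if $Q$ can be chosen with all roots on the unit circle. Uniform limits are taken over all $n\ge0$, and the sequences need not be bounded.

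## 4 Which Encodings Does NoPE Represent at Fixed Size?

### 4.1 One architecture computes sinusoidal positions at every length and accuracy

> **Theorem 1 (Absolute Encoding).** There are a NoPE architecture and a constant $C$ with the following property. For all $\theta\in\mathbb R$, $T\ge2$ and $\varepsilon\in(0,1)$, some weights bounded by $(T/\varepsilon)^C$ place $t$, $\cos\theta t$ and $\sin\theta t$, each within $\varepsilon$, in three coordinates of the final state. This holds on every input and at every $t\le T$. The first attention layer alone supplies $t$.
>
> Conversely, if $0<\varepsilon\le|e^{\mathrm i\theta}-1|/4$, every fixed architecture needs weights $T^{\Omega(1)}$ to supply the cosine and sine within $\varepsilon$.

The construction is in Appendix B.1 and the lower bound in Appendix B.3. At late positions, a head with a Gaussian window produces a sinusoid by Poisson summation. That window does not fit inside the first $O(\log(1/\varepsilon))$ positions, and storing their values in a table would make the size depend on $\varepsilon$. For these positions we write $e^{\mathrm i\theta t}$ as a ratio of two Appell–Lerch sums, whose terms can be spread over the few tokens available.

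### 4.2 The representable biases are the uniform limits of linear recurrent sequences

> **Theorem 2 (Relative Encoding).** Let $f:\{0,1,\dots\}\to\mathbb R$ be arbitrary.
>
> **(a)** $f$ is representable if and only if it is a uniform limit of linear recurrent sequences.
>
> **(b)** $f$ is strongly representable if and only if it is linear recurrent. The least number of query–key coordinates that the head in (1) then needs is the order of $f$.
>
> **(c)** Let $f$ be representable and nonconstant, and fix a sufficiently small $\varepsilon>0$. The weights required are $T^{\Theta(1)}$ if $f$ is a uniform limit of unimodular sequences, and $e^{\Theta(T)}$ otherwise.

In (c), some architecture attains the upper bound, and every fixed architecture obeys the lower bound. The constants may depend on $f$, $\varepsilon$ and the architecture.

Appendices B.2 and B.3 contain the proof. The "only if" parts of (a) and (b) use nothing but a bound on the head dimension. Letting the depth or feed-forward width grow with $T$ therefore yields no additional bias. The theorem gives the following classification, which is checked at the end of Appendix B.3.

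| Bias | Representable | Strongly | Weights |
|---|---|---|---|
| ALiBi, or any nonconstant polynomial | yes | yes | $T^{\Theta(1)}$ |
| Nonconstant finite sum of sinusoids | yes | yes | $T^{\Theta(1)}$ |
| Nonconstant T5 bias | yes | yes | $e^{\Theta(T)}$ |
| $1/(n+1)$ | yes | no | $e^{\Theta(T)}$ |
| $-\log(1+n)$, or $-n^p$ with $0<p<2$, $p\ne1$ | no | no | – |

## 5 Can NoPE Replace an Entire Model?

Theorem 2 concerns the scores of one head. A simulation of a whole model only has to reproduce its hidden states.

> **Theorem 3 (Simulation).** Let $\mathcal M$ be a Transformer with the layers of Section 3 and with sinusoidal APE, Rotary, ALiBi or T5's bias. There are a NoPE architecture and a constant $C$, depending only on $\mathcal M$, with the following property. For all $T\ge2$ and $\varepsilon\in(0,1)$, some weights bounded by $(T/\varepsilon)^C$ reproduce the final states of $\mathcal M$ within $\varepsilon$, in designated coordinates, on all inputs of length at most $T$.

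The proof is in Appendix B.4.

## 6 Discussion

**Size and precision.** In Theorems 1 and 3, a longer context requires no additional parameters. A fixed architecture with weights at most $B\ge2$ is $B^{O(1)}$-Lipschitz in its weights, so each weight can be rounded to $O(\log(T/\varepsilon))$ bits. The converse in Theorem 1 shows that the weights must grow.

**Scores and outputs.** Kazemnejad et al. (2023) observed that trained NoPE attention resembles that of T5. Theorem 2 shows that reproducing T5's scores in one head at all positions is exponentially expensive. Theorem 3 shows that the same outputs are available with polynomial weights when several heads cooperate.

## 7 Related Work

**Position in NoPE.** The closest work is Kazemnejad et al. (2023), whose use of `<bos>` as an anchor follows Weiss et al. (2021). Haviv et al. (2022) detected position in trained NoPE models, and Chi et al. (2023) traced it to the variance of attention outputs. The preprint *Position Without Positional Embeddings* identifies a mechanism based on a `<bos>` weight of the form $k/(k+t)$. Our first head uses the same weight with $k$ large. These mechanisms yield monotone signals, and do not give oscillating encodings at fixed size.

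**Realizable positional kernels.** Han et al. (2026) study which argmax patterns a single head can realize from given positional features. Lian (2026, Proposition 12) notes that kernels $u^\top A^nw$ are eventually exponential polynomials, and hence not logarithmic. Theorem 2 assumes no such form, allows approximation, and constructs the features inside the network.

**Techniques.** Division by layer normalization is due to Akyürek et al. (2023). Giannou et al. (2023) linearize softmax to multiply, and Yang et al. (2024) treat lookups with sharpened scores. Lemma 1 adapts these devices. The link between Hankel rank and recurrence is Kronecker's. Lemma 3 is a one-sided version of Shulman's (1996) stability theorem for the Levi-Civita equation, and it borrows her use of invariant subspaces and invariant means. The determinant argument in Appendix B.3 uses the barycentric spanners of Awerbuch and Kleinberg (2004).

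## 8 Conclusion

A NoPE Transformer of fixed size can compute sinusoidal positions and simulate the standard encodings to any accuracy. The relative biases available at length-independent size are exactly the uniform limits of linear recurrent sequences. Their cost in weights is polynomial precisely when unimodular sequences suffice.

## Limitations

Our constructions are approximate, whereas the original theorems give exact values at a width that depends on $T$. The constant depth is not optimized. Arbitrary learned position tables are not covered. As in the original formalization, attention reads the unnormalized residual stream. We make no claim about what training finds.

---

## A Background

### A.1 Preliminaries

We use two properties of $\sigma$: it is Lipschitz, and $\sigma(u)-\sigma(-u)=u$. Softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$ in every dimension. A *trigonometric polynomial* is a finite linear combination of sequences $\mu^n$ with $|\mu|=1$. We also use four classical facts.

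**(F1) Poisson summation.** For $\Lambda>0$ and real $x$,

$$
\sqrt{\pi/\Lambda}\sum_{j\in\mathbb Z}e^{-\pi^2(j-x)^2/\Lambda}=1+2\sum_{m\ge1}e^{-\Lambda m^2}\cos2\pi mx .
$$

**(F2) Partial fractions for the reciprocal theta function** (see Garvan, 1988). For $0<\omega<1$, $|\lambda|=1$ and $\lambda\ne1$,

$$
\sum_{j\in\mathbb Z}\frac{(-1)^j\omega^{j(j+1)/2}}{1-\lambda\omega^j}
=\frac1{1-\lambda}\prod_{m\ge1}\frac{(1-\omega^m)^2}{(1-\lambda\omega^m)(1-\lambda^{-1}\omega^m)} .
$$

**(F3) Linear recurrences.** A linear recurrent sequence is a finitely supported sequence plus a finite linear combination of terms $n^k\mu^n$. If it is bounded, it is a trigonometric polynomial plus a sequence tending to zero, and the latter vanishes in the unimodular case. A trigonometric polynomial $p$ satisfies $\sup_n|p(n)|=\limsup_n|p(n)|$.

**(F4) Fréchet's decomposition** (Fan, 1943; de Leeuw and Glicksberg, 1961). If the shifts $S^ag$, $a\ge0$, of a bounded sequence form a totally bounded set in $\ell^\infty$, then $g$ is a uniform limit of trigonometric polynomials plus a sequence tending to zero.

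### A.2 Constructible variables

A *variable* $u(t)$ is a real function of the first $t$ tokens, for $t\le T$. In particular, $u(1)$ is a constant. The *base variables*, stored in the embedding, are $1$ and $b(t)=\mathbf 1[t=1]$. For Theorem 3 they also include the token embedding of $\mathcal M$.

We work with families of variables. Each member has a *scale* $N\ge\max(T,2)$, and all implied constants are uniform over the family. A quantity is *moderate* if its absolute value is at most $N^{O(1)}$.

A moderate family is *constructible* if there are constants $L,m,C$ for which the following holds. Take a residual stream of dimension $d$ and with entries bounded by $R\ge1$, which contains the base variables and has $m$ zero coordinates. For every $\eta\in(0,1)$ there are $L$ further layers that write only to those coordinates and leave a value within $\eta$ of $u(t)$ in one of them. Each layer has one head and one hidden neuron, and all weights are at most $(dRN/\eta)^C$.

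After these layers the stream is bounded by $(dRN/\eta)^{O(1)}$. A bounded number of constructions can therefore be run one after another. Vectors and complex numbers are treated coordinatewise. The definition immediately gives the following rule.

**Limit rule.** Suppose $u$ is moderate and is within $O(\eta)$ of $u_\eta$ for every $\eta\in(0,1)$. If the $u_\eta$ form a constructible family with scales $N/\eta$, then $u$ is constructible.

**Lemma 1.** *The base variables and the position $t$ are constructible. Given a bounded number of constructible operands, so are:*

1. *linear combinations with moderate coefficients;*
2. *$\sigma(u)$, and $u/\|y\|$ when $1/\|y\|$ is moderate;*
3. *$uv$, and $e^u$ when it is moderate;*
4. *the sum $\sum_{i\le t,\ g(i)=g'(t)}e^{\langle a(t),k(i)\rangle}v(i)$, when $g,g'$ are integer-valued and the exponentials occurring in the sum are moderate.*

*Proof.* **Unnormalized attention.** Write $s_{ti}=\langle a(t),k(i)\rangle$, and suppose that $e^{s_{ti}}$ is moderate for all $2\le i\le t$. Take a head with query $(a(t),1)$, key $(k(i)-b(i)k(1),\ b(i)\log M)$ and value $M(v(i)-b(i)v(1))$. On exact operands its output is

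$$
\frac{\sum_{2\le i\le t}e^{s_{ti}}v(i)}{1+M^{-1}\sum_{2\le i\le t}e^{s_{ti}}}.
$$

For a suitable $M=N^{O(1)}/\eta$ this is within $\eta/2$ of its numerator. Errors $\eta'\le1$ in the operands change the output by at most $(NM)^{O(1)}\eta'$. Computing the operands to accuracy $(\eta/N)^{O(1)}$ therefore shows that

$$
\sum_{2\le i\le t}e^{s_{ti}}v(i)\quad\text{is constructible.}\tag{2}
$$

Base variables can serve as operands directly. With $s=0$ and $v=1$ the sum is $t-1$. Adding 1 to all values gives $t$ from a single head.

**Copying.** Compute the position within $1/4$ and use it as the key, with a constant query $M$. The attention mass outside $i=t$ is then at most $Te^{-M/2}$. This head copies any linear function of the stream to the required accuracy, which proves part 1 and covers the base variables.

**Normalization.** Compute an approximation $\tilde u$ of $u$. With one copying head, write $M\tilde y$ and $-M\tilde y$ into zero coordinates, where $\tilde y$ approximates $y$ and does not depend on $M$. If the other entries are bounded by $R'$, then

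$$
\operatorname{var}z+\kappa=2M^2\|\tilde y\|^2/d+\rho,\qquad 0\le\rho\le\kappa+R'^2 .
$$

After LN, subtract an unused coordinate from the coordinate of $\tilde u$ and multiply by $M\sqrt{2/d}$. The neuron then outputs

$$
\sigma\Big(\tilde u\big/\sqrt{\|\tilde y\|^2+d\rho/(2M^2)}\Big).
$$

Choose the accuracy of $\tilde u,\tilde y$ first, and then $M=(dR'N/\eta)^{O(1)}$. This constructs $\sigma(u/\|y\|)$. Part 2 follows by taking $y=1$, and by using $\sigma(x)-\sigma(-x)=x$.

**Exponentials and products.** Suppose $e^u$ is moderate, and apply (2) with $s_{ti}=u(t)-M(t-i)$. For $t\ge2$ the result is within $N^{O(1)}e^{-M}$ of $e^{u(t)}v(t)$. Adding $e^{u(1)}v(1)b(t)$ corrects position 1. By the limit rule, $e^uv$ is constructible.

For any constructible $u$ and small $\delta>0$ with $|\delta u|\le1$, the variable $(e^{\delta u}v-v)/\delta$ is within $\delta u^2|v|$ of $uv$. The limit rule gives part 3.

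**Restricted sums.** Replace $s_{ti}$ by $s_{ti}-M(g(i)-g'(t))^2$, which is again a dot product of constructible vectors. Take $M=\max|s_{ti}|+\log\big(T(1+\max|v|)/\eta\big)$. All exponentials are now moderate, and the unwanted terms total at most $\eta$. Use (2) for $i\ge2$, part 3 for $i=1$, and the limit rule. ∎

Comparisons of integer-valued variables are also constructible, since $\mathbf 1[g\ge0]=\frac12+\frac{2g+1}{2|2g+1|}$.

**Lemma 2.** *The variable $P(t)=2^{\lfloor\log_2t\rfloor}$ is constructible.*

*Proof.* Put $\chi(i)=\mathbf 1[i\le1+\lfloor\log_2T\rfloor]$ and $g(i)=\chi(i)2^{(i-1)\chi(i)}$. This is a constructible integer at most $T$. Since $s+1\le2^s$ for integers $s\ge0$, the sum $w(t)=\sum_{i\le t,\ g(i)=t}1$ is the indicator that $t$ is a power of two. Hence $P(t)=\frac12\big(1+\sum_{i\le t}i\,w(i)\big)$. ∎

## B Proofs

### B.1 Absolute Positional Encoding in NoPE

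Lemma 1 supplies $t$ in one layer. For the upper bound in Theorem 1, it remains to show that $\lambda^t$, where $\lambda=e^{\mathrm i\theta}$, is constructible at scale $T$, uniformly in $\theta$.

Modulo $2\pi$, every angle is twice an angle in $[\pi/2,3\pi/2]$. Since squaring preserves constructibility, we may assume that $\theta$ lies in this interval. Then

$$
|1-\lambda r|\ge1\qquad(r\ge0).\tag{3}
$$

Fix $\eta\in(0,1)$ and put $\Lambda=1+\log(1/\eta)$. By the limit rule, it suffices to give an approximation with error $O(e^{-\Lambda})$ that is constructible at scale $T/\eta$. At that scale $e^{O(\Lambda)}$ is moderate.

**Late positions, $t\ge5\Lambda$.** Let $x$ be $\theta t/2\pi$ or $\theta t/2\pi-1/4$. By Lemma 1, the variable

$$
\frac{e^\Lambda}2\Big(\sqrt{\pi/\Lambda}\sum_{i=1}^te^{-\pi^2(i-x)^2/\Lambda}-1\Big)\tag{4}
$$

is constructible. We have $(t-1)/4\le x\le3t/4$. For $t\ge5\Lambda$, every integer outside $[1,t]$ is therefore at distance at least $\Lambda$ from $x$. The terms of (F1) omitted in (4) total $O(e^{-\pi^2\Lambda})$, so (4) equals $\cos2\pi x+O(e^{-3\Lambda})$.

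The two choices of $x$ give the real and imaginary parts of a constructible variable $F(t)$. At late positions, $F(t)=\lambda^t+O(e^{-3\Lambda})$.

**An exact identity.** For $\beta>0$, $\omega=e^{-\beta}$ and an integer $m$, define

$$
A_m=\sum_{j\in\mathbb Z}\frac{(-1)^j\,\omega^{j(j+1-2m)/2}}{1-\lambda\omega^j}.
$$

These Appell–Lerch sums satisfy the standard shift relation

$$
A_m-\lambda A_{m-1}=\sum_{j\in\mathbb Z}(-1)^j\omega^{j(j+1-2m)/2}=0 .
$$

The last sum vanishes because $j\mapsto2m-1-j$ preserves the exponent and reverses the sign. Thus $A_t=\lambda^tA_0$ for every $\beta$.

To bound $A_0$ from below, note that

$$
\sum_{m\ge1}\log\frac{1+\omega^m}{1-\omega^m}=2\sum_{k\ge1\text{ odd}}\frac1{k(e^{\beta k}-1)}\le\frac{\pi^2}{4\beta}.
$$

By (F2),

$$
|A_0|\ge\tfrac12e^{-\pi^2/(2\beta)}.\tag{5}
$$

**Constructing truncated sums.** For $t\ge2$ put $n=P(t)/2$, so that $2n\le t<4n$, and choose $\beta=2\Lambda/n^2$. For $m\in\{0,t\}$, let $\tilde A_m$ be the part of $A_m$ with $-10n\le j<10n$.

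We assign twenty terms to each position $i\in[n,2n)$. These positions precede $t$, and they are exactly the solutions of $2P(i)=P(t)$. For $r=0,\dots,19$, define at every position

$$
j_r(i)=20(i-P(i))-10P(i)+r,\qquad\beta(i)=2\Lambda/P(i)^2 .
$$

Since $j_r\equiv r\pmod 2$,

$$
\tilde A_m=\sum_{r=0}^{19}(-1)^r\sum_{\substack{i\le t\\2P(i)=P(t)}}
\frac{\exp\big(-\tfrac12\beta(i)j_r(i)(j_r(i)+1)+m\,\beta(i)j_r(i)\big)}{1-\lambda e^{-\beta(i)j_r(i)}} .
$$

The exponent in the numerator is the dot product of $(1,m)$ with a constructible function of $i$. In every term that occurs it is $O(\Lambda)$, because $|j_r|\le10n$ and $m<4n$. The reciprocal of the denominator is constructible by (3), since $|\beta(i)j_r(i)|\le20\Lambda$. Lemmas 1 and 2 now show that $\tilde A_0$ and $\tilde A_t$ are constructible. At $t=1$ both sums are empty.

**Early positions, $2\le t<5\Lambda$.** Here $n<5\Lambda/2$, so (5) gives $|A_0|\ge\frac12e^{-16\Lambda}$.

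Every omitted index $j$ satisfies $j(j+1-2m)/2\ge n|j|$. For $j\ge10n$ this follows from $j+1-2m\ge2n$. For $j<-10n$ it follows from $|j|-1+2m\ge2n$. Using (3) and $\beta n\ge4/5$, we get

$$
|A_m-\tilde A_m|\le2\sum_{j\ge10n}e^{-\beta nj}\le\frac{2e^{-20\Lambda}}{1-e^{-4/5}}\le4e^{-20\Lambda}.
$$

As $\Lambda\ge1$, it follows that $|\tilde A_0|\ge\frac14e^{-16\Lambda}$ and

$$
\Big|\frac{\tilde A_t}{\tilde A_0}-\lambda^t\Big|\le\frac{|\tilde A_t-A_t|+|\tilde A_0-A_0|}{|\tilde A_0|}\le32e^{-4\Lambda}.
$$

**Assembly.** Let $\chi=\mathbf 1[2\le t<5\Lambda]$. The variable

$$
\lambda\,b(t)+\frac{\chi\,\tilde A_t\,\overline{\tilde A_0}}{\chi|\tilde A_0|^2+1-\chi}+\mathbf 1[t\ge5\Lambda]\,F(t)
$$

is constructible, since the denominator is at least $e^{-32\Lambda}/16$. It is within $O(e^{-3\Lambda})$ of $\lambda^t$ at every position. ∎

### B.2 Relative Positional Encoding in NoPE

This section proves parts (a) and (b) of Theorem 2, and the upper bounds in (c).

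**Construction.** Let $f$ be linear recurrent of order $r$, with real minimal polynomial $z^DQ_1(z)$, where $Q_1(0)\ne0$. Then

$$
f(n)=u^\top A^nw+e(n),
$$

where $A$ is the invertible companion matrix of $Q_1$ and $e(n)=0$ for $n\ge D$.

If $D>0$, take $0<\delta\le1/D$ and solve the Vandermonde system

$$
\sum_{k=1}^Dc_k(k\delta)^n=e(n)\qquad(0\le n<D).
$$

Its solution satisfies $c_k=O(\delta^{1-D})$. For $n\ge D$ the left side is therefore $O(\delta^{1-D}(D\delta)^D)=O(\delta)$, uniformly in $n$. Let $\delta$ be a small constant multiple of $\varepsilon$, and append these $D$ geometric sequences to $u,A,w$. Now $A$ is an invertible $r\times r$ matrix, and $|f(n)-u^\top A^nw|\le\varepsilon/2$ for all $n$.

Set $q_t=(A^\top)^tu$ and $k_i=A^{-i}w$, so that $\langle q_t,k_i\rangle=u^\top A^{t-i}w$. Each coordinate is a combination of boundedly many real and imaginary parts of terms $t^k\rho^te^{\mathrm i\theta t}$ with $\rho>0$. By Lemma 1 and Appendix B.1, the coordinates are constructible at scale $N=(2/\varepsilon)^T$. If $f$ is unimodular, then $D=0$ and every $\rho$ equals 1, so scale $N=T$ suffices.

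Computing the coordinates to accuracy $\varepsilon N^{-O(1)}$ gives (1). The head uses $r$ coordinates, and the architecture is independent of $T$ and $\varepsilon$.

For a uniform limit, fix an approximant within $\varepsilon/2$ and implement it to accuracy $\varepsilon/2$. This proves all the sufficiency claims and upper bounds.

**Reduction to Hankel matrices.** Suppose (1) can be satisfied for all $T$ by vectors in $\mathbb R^h$. Fix an input of length $T=2n+1$. The matrix

$$
\big(\langle q_{n+1+a},k_{n+1-a'}\rangle\big)_{0\le a,a'\le n}
$$

has rank at most $h$ and is entrywise within $\varepsilon$ of $(f(a+a'))$. Along a diagonal subsequence these matrices converge entrywise. The limit has rank at most $h$, because its minors of order $h+1$ vanish. Its rows show that

$$
\text{all shifts }S^af\text{ lie within }\varepsilon\text{ of one space of dimension at most }h.\tag{6}
$$

Distances between sequences are supremum distances.

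If the same $h$ works for every $\varepsilon$, all minors of order $h+1$ of $(f(a+a'))$ vanish. Then $f,Sf,\dots,S^hf$ are linearly dependent, so $f$ is linear recurrent of order at most $h$. This completes (b). For (a) we need the following lemma.

**Lemma 3.** *Let $\mathcal H$ be the set of complex sequences whose shifts lie at uniformly bounded distance from some finite-dimensional space. Every $f\in\mathcal H$ is a linear recurrent sequence plus a bounded sequence.*

*Proof.* The set $\mathcal H$ is a vector space containing the linear recurrent sequences. It is closed under $S$, and under multiplication by $\lambda^n$ when $|\lambda|=1$.

Modulo $\ell^\infty$, the shifts of $f$ span a finite-dimensional space. Hence $Q(S)f$ is bounded for some $Q\ne0$. We induct on $\deg Q$, the case of degree zero being trivial.

Let $\lambda$ be a root of $Q$. By induction, $(S-\lambda)f$ is a linear recurrent sequence $E$ plus a bounded one. Any solution $E'$ of $(S-\lambda)E'=E$ is linear recurrent. After subtracting one from $f$, we may assume that $w=(S-\lambda)f$ is bounded.

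If $|\lambda|<1$, then $f$ is bounded. If $|\lambda|>1$, then $-\sum_{m\ge0}\lambda^{-m-1}w(n+m)$ is a bounded solution of the same equation, and $f$ differs from it by a multiple of $\lambda^n$.

If $|\lambda|=1$, multiply by $\lambda^{-n}$ to reduce to $\lambda=1$. Each $r_a=S^af-f$ then belongs to $\ell^\infty$, and

$$
r_{a+1}=Sr_a+r_1.\tag{7}
$$

Call a finite-dimensional space $U\subset\ell^\infty$ *good* if $\sup_a\operatorname{dist}(r_a,U)<\infty$. A good space exists: intersect the space witnessing $f\in\mathcal H$ with $\ell^\infty$.

If $U$ is good, so is $SU$, by (7). If $U$ and $U'$ are good, so is $U\cap U'$. Indeed, the approximants to $r_a$ in $U$ are at bounded distance from $U'$, and the distances to $U'$ and to $U\cap U'$ are equivalent norms on $U/(U\cap U')$.

A good space $U$ of least dimension therefore satisfies $U\subset SU$, and hence $SU=U$. By Cayley–Hamilton, $Q_2(S)U=0$ for some $Q_2\ne0$. Write $r_a=u_a+e_a$ with $u_a\in U$ and $\sup_a\|e_a\|_\infty<\infty$. By (7),

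$$
Q_2(S)\,(r_1+Se_a-e_{a+1})=0 .
$$

Apply a Banach limit in $a$ to each coordinate, and let $e\in\ell^\infty$ be the resulting limit of $e_a$. Since $r_1=(S-1)f$, we obtain $Q_2(S)(S-1)(f+e)=0$. Thus $f+e$ is linear recurrent. ∎

**Necessity in (a).** Let $f$ be representable. By (6) and Lemma 3, $f=E+g$ with $E$ linear recurrent and $g$ bounded. Taking real parts, we may assume that both are real.

The shifts of $E$ span a finite-dimensional space. So for every $\varepsilon$, the shifts of $g$ also lie within $\varepsilon$ of a finite-dimensional space. Their approximants have norm at most $\|g\|_\infty+\varepsilon$ and therefore form a totally bounded set. As $\varepsilon$ is arbitrary, the shifts of $g$ are totally bounded.

By (F4), $g$ is a uniform limit of trigonometric polynomials plus finitely supported sequences. Such sums are linear recurrent, as are their real parts. This proves (a). ∎

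### B.3 Lower Bounds on the Weights

Fix an architecture with weights at most $B\ge2$. All its states, queries, keys and values are bounded by $B^{O(1)}$, independently of $T$, since attention takes averages.

**Lemma 4.** *On the input consisting of `<bos>` followed by copies of one token, every layer satisfies*

$$
V:=\sum_{t=2}^T\|h_t-h_{t-1}\|\le B^{O(1)}\log T .
$$

*Proof.* The bound holds for the embedding. Assume it for the input to a layer, and let $K$ denote any quantity of size $B^{O(1)}$. For one head put

$$
Z_t(q)=\sum_{i\le t}e^{\langle q,k_i\rangle},\qquad o_t(q)=Z_t(q)^{-1}\sum_{i\le t}e^{\langle q,k_i\rangle}v_i .
$$

Both $\log Z_t$ and $o_t$ are $K$-Lipschitz in $q$. The weight $\alpha_t=1-Z_{t-1}(q_t)/Z_t(q_t)$ that position $t$ gives itself satisfies

$$
\alpha_t\le\log Z_t(q_t)-\log Z_{t-1}(q_t)\le\log Z_t(q_t)-\log Z_{t-1}(q_{t-1})+K\|q_t-q_{t-1}\| .
$$

Summing gives $\sum_{t\ge2}\alpha_t\le\log T+K+KV$. Since $o_t(q_t)-o_{t-1}(q_t)=\alpha_t(v_t-o_{t-1}(q_t))$,

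$$
\|o_t(q_t)-o_{t-1}(q_{t-1})\|\le K\alpha_t+K\|q_t-q_{t-1}\| .
$$

The head output thus has variation at most $K(V+\log T)$. The remaining maps in the layer are $K$-Lipschitz because $\kappa>0$. ∎

**Polynomial lower bounds.** In Theorem 1, consecutive approximations to $(\cos\theta t,\sin\theta t)$ differ by at least $|e^{\mathrm i\theta}-1|-2\sqrt2\,\varepsilon>0$. Their variation is $\Omega(T)$, so Lemma 4 gives $B\ge T^{\Omega(1)}$.

In Theorem 2, choose $n$ with $\gamma=|f(n+1)-f(n)|>0$, and let $\varepsilon\le\gamma/4$. By (1),

$$
|\langle q_{i+n},k_i-k_{i-1}\rangle|\ge\gamma/2\qquad(2\le i\le T-n).
$$

The keys therefore have variation $\Omega(T)/B^{O(1)}$, and again $B\ge T^{\Omega(1)}$.

**Exponential lower bound.** Since queries and keys are polynomially bounded in the weights, the remaining part of Theorem 2(c) is the contrapositive of the next lemma.

**Lemma 5.** *Let $f$ be representable. Suppose that for every $\varepsilon>0$ there are a dimension $h$ and lengths $T\to\infty$ at which (1) holds for vectors in $\mathbb R^h$ of norm $e^{o(T)}$. Then $f$ is a uniform limit of unimodular sequences.*

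*Proof.* By Theorem 2(a) and (F3), write $f=E_>+E_0+g$. Here $E_0$ is unimodular, $g$ is bounded, and $E_>$ satisfies a recurrence whose roots all have modulus greater than 1.

If $E_>\ne0$, its state vector grows exponentially, because the inverse of its companion matrix has spectral radius less than 1. Since $E_0$ grows polynomially, $\max_{n<T}|f(n)|\ge e^{\Omega(T)}$. This contradicts the norm bound, so $E_>=0$.

The factorization of $E_0$ in Appendix B.2 is exact and has polynomial norms. Appending its negative shows that $g$ also satisfies the hypothesis on vectors.

Fix $\varepsilon\in(0,1)$. Take vectors in $\mathbb R^h$ that satisfy (1) for $g$ and have norms at most $Y$, where $1\le Y=e^{o(T)}$. By Theorem 2(a) and (F3), $g$ is within $\varepsilon$ of $p+z$, where $p$ is a trigonometric polynomial and $z(n)\to0$. Choose $m\ge1$ with $|z(n)|\le\varepsilon$ for all $n\ge m$. Put

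$$
G=\|g\|_\infty+1,\qquad J=\lceil4hG/\varepsilon\rceil^h+1,\qquad W=Jm .
$$

None of these depends on $T$.

Let $\Delta_n$ be the largest absolute determinant of $h$ vectors chosen from $k_1,\dots,k_n$ and the standard basis vectors divided by $Y$. It is nondecreasing in $n$ and lies in $[Y^{-h},Y^h]$. Since $\log Y=o(T)$, for large $T$ there is an $n$ with

$$
n+W\le T/2,\qquad\Delta_{n+W}\le2\Delta_n .
$$

Take a basis attaining $\Delta_n$. By Cramer's rule, every $k_i$ with $i\le n+W$ has coordinates in $[-2,2]^h$ in this basis. For $t>n$, the inner product of $q_t$ with each basis vector is at most $G$ in absolute value.

Among the $J$ keys $k_{n+m},k_{n+2m},\dots,k_{n+Jm}$, two have coordinates differing by at most $\varepsilon/(hG)$ in every place. Call their positions $i$ and $i+\tau$, so that $m\le\tau\le W$. Then $|\langle q_t,k_i-k_{i+\tau}\rangle|\le\varepsilon$ for $t\ge i+\tau$. By (1),

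$$
|g(a+\tau)-g(a)|\le3\varepsilon\qquad(0\le a\le T/2).
$$

There are finitely many possible $\tau$. One of them occurs for arbitrarily large $T$, and for that $\tau$ the inequality holds for all $a$.

It follows that $\limsup_a|p(a+\tau)-p(a)|\le5\varepsilon$. By (F3), this bound holds for every $a$. Finally, since $\tau\ge m$,

$$
|g(a)-p(a)|\le|g(a)-g(a+\tau)|+|g(a+\tau)-p(a+\tau)|+|p(a+\tau)-p(a)|\le10\varepsilon .
$$

Thus $f$ is within $10\varepsilon$ of the unimodular sequence $E_0+p$. ∎

**The examples in Section 4.2.**

- Polynomials and finite sums of sinusoids are unimodular.
- A T5 bias is eventually constant and hence linear recurrent.
- The sequence $1/(n+1)$ is a uniform limit of finitely supported sequences. It is not linear recurrent, since its Hankel matrices are the nonsingular Hilbert matrices.
- Suppose $f(n)\to c$ and $f$ is within $\varepsilon$ of a unimodular sequence $p$. By (F3), $\|p-c\|_\infty\le\varepsilon$, so $\|f-c\|_\infty\le2\varepsilon$. Every nonconstant convergent bias therefore falls in the exponential case.
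- The logarithm and the listed powers have bounded second differences. If one of them were at bounded distance from a linear recurrent $E$, then $(S-1)^2E$ would be bounded. This operator preserves the degree of the polynomial multiplying $\mu^n$ for each $\mu\ne1$. By (F3), $E$ would be a polynomial plus a bounded sequence. But none of these functions is at bounded distance from a polynomial.

### B.4 Simulating an Entire Model

We prove Theorem 3 by showing, layer by layer, that every coordinate of every state of $\mathcal M$ is constructible at scale $T$. All these states are bounded by a constant that depends only on $\mathcal M$.

Token embeddings are base variables, and sinusoidal embeddings are constructible by Appendix B.1. Linear maps and residual additions are covered by part 1 of Lemma 1. Layer normalization divides by the norm of the vector $\big((z-\bar z\mathbf 1)/\sqrt d,\ \sqrt\kappa\big)$, so it and the activation are covered by part 2.

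It remains to treat attention. For APE, Rotary and ALiBi, the full score $s_{ti}$ is a dot product of constructible vectors. For Rotary this uses products with $\cos\theta t$ and $\sin\theta t$, and for ALiBi it uses $t$. The scores are bounded above by a constant. By part 4, $\sum_{i\le t}e^{s_{ti}}v(i)$ is constructible for every constructible $v$.

For T5, let $s_{ti}$ be the content score. Subtracting a constant from the bias, we may assume $f(n)=0$ for $n\ge D$. Then

$$
\sum_{i\le t}e^{s_{ti}+f(t-i)}v(i)=\sum_{i\le t}e^{s_{ti}}v(i)+\sum_{n=0}^{D-1}\big(e^{f(n)}-1\big)\sum_{\substack{i\le t\\ i=t-n}}e^{s_{ti}}v(i).
$$

This is a fixed linear combination of sums covered by part 4.

In each case, $v=1$ gives the softmax denominator. The term $i=t$ bounds it below by a positive constant, so part 2 constructs the head output. Induction over the layers of $\mathcal M$ completes the proof. ∎
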